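# Uniqueness Without Stability in Non-Symmetric Joint Diagonalization with More Sources than Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-symmetric joint diagonalization with invertible mixing matrices, Shen and Kleinsteuber showed that an essentially unique exact solution has a positive definite Hessian. We ask how far this extends when $m\times m$ matrices are generated by $r>m$ sources and the model is fitted by least squares. It remains true if both mixing matrices have kernels of dimension at most one, and it is false for $r=m+2$, $m\ge 8$. With more sources it fails almost as badly as Bézout's theorem allows. For all large $r$ we construct uniquely solvable instances with at most $r$ sources in which a perturbation of size $\delta$ can move the solution by order $\delta^{1/N}$, where $N\ge 2^{cr^2/\log^2 r}$. A local Hölder estimate with $N=3^{3r^2}$ always holds. On our instances, from suitable starting points, descent methods whose steps are bounded by the residual need order $\varepsilon^{1-N}$ steps to halve an initial error $\varepsilon$.

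**Key words:** Non-symmetric joint diagonalization, underdetermined mixtures, uniqueness conditions, degenerate Hessian, Łojasiewicz exponent.

## 1 Introduction

Non-symmetric joint diagonalization (NsJD) recovers the factors of matrices $C_i=A_L\Omega_iA_R^{\mathsf H}$ with diagonal $\Omega_i$. For invertible $A_L$ and $A_R$, Shen and Kleinsteuber [1] show that a single condition, non-collinearity of the diagonal profiles, governs both uniqueness and definiteness of the Hessian. Local quadratic convergence of their block-Jacobi method therefore needs no assumption beyond uniqueness.

The factors can stay unique when sources outnumber sensors, cf. [2–4], and we ask whether uniqueness still implies stability there. Robust recovery is known under a quantitative form of Kruskal's condition [5]. The condition number of [6, 7] is finite exactly when the Hessian is definite, and decompositions with a singular Hessian form the Terracini loci, cf. [8]. These works do not say how degenerate a unique solution can be.

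Our first contribution is the threshold: the implication survives one extra source (Theorem 1) but not two (Theorem 2). The small example behind Theorem 2 is a degenerate case of the $5\times3\times3$ arrays studied in [9]. Our main contribution is Theorem 3, by which the worst Łojasiewicz exponent of a unique solution with at most $r$ sources is $2^{r^{2-o(1)}}$. If one mixing matrix is injective, the exponent is at most $2^{r-1}$, so this growth is a two-sided phenomenon.

The closest constructions are the reductions of equation solving to tensor rank [10–12], from which we take the substitution argument. They spend at least one rank-one term on each scalar unknown and do not address uniqueness. We encode a whole $d\times d$ matrix of unknowns with $O(d)$ terms and preserve uniqueness. Repeated squaring is the standard source of large exponents, cf. [13]. Reading order $d^2$ products off one matrix product follows an idea of Strassen [14].

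## 2 Uniqueness of underdetermined non-symmetric JD

Write $A=A_L=[a_1,\dots,a_r]\in\mathbb C^{p\times r}$ and $B=\overline{A_R}=[b_1,\dots,b_r]\in\mathbb C^{q\times r}$. Let the *profile* $z_j\in\mathbb C^n$ collect the $j$-th diagonal entries of $\Omega_1,\dots,\Omega_n$. The $C_i$ are the slices of the tensor
$$T=\sum_{j=1}^r t_j,\qquad t_j=a_j\otimes b_j\otimes z_j\neq0. \tag{1}$$
We identify $a\otimes b$ with $ab^{\mathsf T}$ and write $T_J$ for the sum over an index set $J$. Working with the terms $t_j$ removes the scaling ambiguity.

**Definition 1.** *The instance (1) is* unique *if every sum of at most $r$ rank-one tensors that equals $T$ consists of $t_1,\dots,t_r$ in some order.*

A unique instance with $r>\max(p,q)$ has no joint diagonalizer, so we replace the off-norm by the least squares cost
$$h(t')=\|\sigma(t')-T\|^2,\qquad \sigma(t')=\textstyle\sum_j t'_j,$$
on the manifold of $r$-tuples of rank-one tensors. Its Hessian at $t=(t_1,\dots,t_r)$ is positive definite if and only if $\mathrm D\sigma(t)$ is injective. For invertible $A$ and $B$ this is the same condition as for the off-norm, see (3) below.

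**Definition 2.** *The* order *$\nu$ of a unique instance is the infimum of all $N$ such that $\|t'-t\|^N=O(\|\sigma(t')-T\|)$ as $t'\to t$.*

Thus $\nu=1$ if the Hessian is definite, and $\nu\ge2$ otherwise.

Call a family of rank-one matrices *rigid* if every linear combination with at least two nonzero coefficients has rank at least two. Rigid families are linearly independent. The next lemma is well known, cf. [3].

**Lemma 1.** *If (1) is unique, then every $T_J$ is unique, and the families $(b_j\otimes z_j)$, $(a_j\otimes z_j)$ and $(a_j\otimes b_j)$ are rigid. In particular, no two profiles are collinear.*

*Proof.* The first claim is clear. If $\sum c_jb_j\otimes z_j=b\otimes z$ with $c_1=1$ and $c_2\ne0$, then
$$T=a_1\otimes b\otimes z+\sum_{j\ge2}(a_j-c_ja_1)\otimes b_j\otimes z_j .$$
For $b\otimes z=0$ this is a shorter decomposition, so the family is independent. For $b\otimes z\ne0$ it then has no term with the factor $b_1\otimes z_1$, a contradiction. The other two families are treated alike. ∎

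**Lemma 2.** *Every unique instance has $\nu\le3^{3r^2}$. If $A$ or $B$ is injective, then $\nu\le2^{r-1}$.*

*Proof.* Suppose that polynomials of degree at most $e$ in $k$ variables have an isolated common zero at $0$. Then so do $k$ generic linear combinations of them. By Bézout's theorem the local algebra has dimension at most $\mu=e^k$. So the $\mu$-th power of each variable lies in the local ideal, and it is bounded near $0$ by a multiple of the norm of the polynomials.

Put $\delta=\|\sigma(t')-T\|$. As the $b_j\otimes z_j$ are independent, each $a'_j$ lies within $O(\delta)$ of $\operatorname{im}A$, and similarly for the other factors. After projecting, we may assume $p,q,n\le r$. Fix one nonzero coordinate of each $a'_j$ and each $b'_j$. Then $\sigma(t')=T$ is a cubic system in at most $3r^2$ variables with an isolated solution, which gives the first bound.

Let $A$ be injective. Applying a left inverse of $A'$ to $\sigma(t')-T$ shows, after rescaling, that
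$$b'_j\otimes z'_j=b_j\otimes z_j+\sum_{l\ne j}c_l\,b_l\otimes z_l+O(\delta)$$
with small $c_l$. The $2\times2$ minors of the combination on the right are therefore $O(\delta)$. They are quadrics in $r-1$ variables, with an isolated zero by rigidity. Hence $b'_j\otimes z'_j-b_j\otimes z_j=O(\delta^{1/\mu})$ with $\mu=2^{r-1}$. By independence, $a'_j-a_j$ obeys the same bound. ∎

Our examples are shown to be unique by the following form of the substitution argument.

**Lemma 3.** *Partition the sources into sets $I,J,K$. Assume that*

*(i) the $a_j$, $j\in I$, form a basis of a complement of a subspace $\mathcal A$ that contains all other $a_j$, and the $b_j$, $j\in J$, form a basis of a complement of a subspace $\mathcal B$ that contains all other $b_j$;*

*(ii) the families $(b_j\otimes z_j)_{j\le r}$ and $(a_j\otimes z_j)_{j\le r}$ are rigid;*

*(iii) $T_K$ is unique, and for $y_j\in\mathcal A$, $x_j\in\mathcal B$ the tensor*
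$$T_K+\sum_{j\in I}y_j\otimes b_j\otimes z_j+\sum_{j\in J}a_j\otimes x_j\otimes z_j \tag{2}$$
*has rank at most $|K|$ only if all $y_j$ and $x_j$ vanish.*

*Then $T$ is unique.*

*Proof.* Take a shortest decomposition of $T$, with $r'\le r$ terms $a'\otimes b'\otimes z'$. Its matrices $b'\otimes z'$ form a basis of a space $\mathcal V$. By (i), contracting $T$ in the first factor shows that $b_j\otimes z_j\in\mathcal V$ for $j\in I$. Exchange these matrices into the basis and expand $T$ in the new basis. The same contractions show that the coefficient of $b_j\otimes z_j$ is $a_j-y_j$ with $y_j\in\mathcal A$. Hence
$$T'=T_{J\cup K}+\sum_{j\in I}y_j\otimes b_j\otimes z_j$$
is a sum of $r'-|I|$ terms, whose matrices $b'\otimes z'$ span $\mathcal V$ together with the $b_j\otimes z_j$, $j\in I$.

Apply the same step, in the second factor, to any shortest decomposition of $T'$. It expresses a tensor (2) by at most $|K|$ terms. By (iii), all $y_j$ and $x_j$ vanish and these terms are those of $T_K$. So the matrices $a'\otimes z'$ of the chosen decomposition of $T'=T_{J\cup K}$ span the same space as $(a_j\otimes z_j)_{j\in J\cup K}$. By rigidity they are multiples of these matrices, and by independence the terms coincide.

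Thus $T'$ is unique, $r'=r$, and $\mathcal V$ is spanned by all the $b_j\otimes z_j$. Rigidity of this family finishes the proof in the same way. ∎

## 3 Analysis of the Hessian for one and two extra sources

Suppose that $\ker A=\mathbb Cu$ and $\ker B=\mathbb Cv$, where $u$ and $v$ may be zero. Let $U$ and $V$ be their supports, and let $\mathcal Z_U$ and $\mathcal Z_V$ be the spans of the corresponding profiles.

**Lemma 4.** *Let the instance be unique.*

*(a) If $u\ne0$, then $\dim\mathcal Z_U\ge3$. The same holds for $v$ and $\mathcal Z_V$.*

*(b) If $u,v\ne0$ and $\mathcal Z_U=\mathcal Z_V$ has dimension three, then no nonzero quadratic form on this space vanishes at all $z_j$, $j\in U\cup V$.*

*Proof.* By Lemma 1 we may discard the sources outside $U$ in (a), and those outside $U\cup V$ in (b). Scalar factors of profiles are absorbed into the $b_j$.

(a) Otherwise we may write $z_j=(1,\tau_j)$ with distinct $\tau_j$. The slices are $AB^{\mathsf T}$ and $A\Delta B^{\mathsf T}$, where $\Delta=\operatorname{diag}(\tau_j)$. They do not change if $\Delta$ is replaced by $\Delta+\varepsilon uu^{\mathsf H}$. For small $\varepsilon\neq0$, diagonalizing this matrix gives a nearby decomposition. Its profiles are different, because the trace has changed.

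(b) Suppose that the profiles lie on a smooth conic. We may write $z_j=(1,\tau_j,\tau_j^2)$. Put $\Delta_\varepsilon=\Delta+\varepsilon uv^{\mathsf T}$. Then $A\Delta_\varepsilon^kB^{\mathsf T}$ is independent of $\varepsilon$ for $k=0,1,2$, so diagonalizing $\Delta_\varepsilon$ gives a nearby decomposition of $T$. If it had the original terms, $A\Delta_\varepsilon^3B^{\mathsf T}$ would be unchanged too. But this matrix changes by $\varepsilon(A\Delta u)(B\Delta v)^{\mathsf T}$, which is nonzero since $\Delta u\notin\mathbb Cu$ and $\Delta v\notin\mathbb Cv$.

Suppose now that the profiles lie in two planes meeting in $\mathbb Cz_0$. Partition the sources accordingly into $J_1$ and $J_2$. By (a), neither part contains $U$ or $V$. So the column submatrices $A_{J_i}$ and $B_{J_i}$ are injective, and
$$a=\sum_{J_1}u_ja_j=-\sum_{J_2}u_ja_j,\qquad b=\sum_{J_1}v_jb_j=-\sum_{J_2}v_jb_j$$
are nonzero. Each $T_{J_i}$ is a regular pencil with simple eigenvalues on $\operatorname{im}A_{J_i}\otimes\operatorname{im}B_{J_i}$. For small $\varepsilon$, the same holds for $T_{J_1}+\varepsilon\,a\otimes b\otimes z_0$ and $T_{J_2}-\varepsilon\,a\otimes b\otimes z_0$. Their decompositions give a second decomposition of $T$. ∎

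**Theorem 1.** *If an instance is unique and both $\ker A$ and $\ker B$ have dimension at most one, then the Hessian of $h$ at $t$ is positive definite.*

*Proof.* Rescale so that $u$ and $v$ have entries $0$ and $1$. Let a variation $(\dot A,\dot B,\dot\Omega_i)$ leave $T$ unchanged to first order. Projecting modulo $\operatorname{im}A$ and $\operatorname{im}B$ and using Lemma 1, we get $\dot A=AP$ and $\dot B=BQ^{\mathsf T}$. Hence $A(P\Omega_i+\Omega_iQ+\dot\Omega_i)B^{\mathsf T}=0$. The matrix in parentheses is thus the sum of a matrix with columns in $\mathbb Cu$ and a matrix with rows in $\mathbb Cv^{\mathsf T}$. Collecting all $i$, we find $x_k,y_j\in\mathbb C^n$ with
$$P_{jk}z_k+Q_{jk}z_j=u_jx_k+v_ky_j\qquad(j\ne k). \tag{3}$$
We take all $x_k=0$ if $u=0$, and all $y_j=0$ if $v=0$.

It suffices to find $c\in\mathbb C^n$ such that
$$x_k\in v_kc+\mathbb Cz_k,\qquad y_j\in-u_jc+\mathbb Cz_j\qquad\text{for all }j,k. \tag{4}$$
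Indeed, (3) then shows that off the diagonal $P$ agrees with a matrix $u\pi^{\mathsf T}$ and $Q$ with a matrix $\pi'v^{\mathsf T}$. So $\dot a_j\in\mathbb Ca_j$ and $\dot b_j\in\mathbb Cb_j$, and independence of the $a_j\otimes b_j$ gives $\dot t_j=0$.

Let $u\ne0$ and $k\notin V$. By (3), $x_k\in\operatorname{span}(z_j,z_k)$ for all $j\in U\setminus\{k\}$, so $x_k\in\mathbb Cz_k$ by Lemma 4(a). Likewise $y_j\in\mathbb Cz_j$ for $j\notin U$. This proves (4) if $u=0$ or $v=0$, so assume that both are nonzero.

For $j\in U$ and $k\in V$, (3) gives $(x_k\wedge z_k)\wedge z_j=(y_j\wedge z_j)\wedge z_k$, which is trivially true for $j=k$. A bivector whose wedge product with three independent vectors vanishes is zero. Therefore $Lz_k=x_k\wedge z_k$ and $L'z_j=y_j\wedge z_j$ define linear maps on $\mathcal Z_V$ and $\mathcal Z_U$, and
$$Lz\wedge w=L'w\wedge z\qquad(z\in\mathcal Z_V,\ w\in\mathcal Z_U). \tag{5}$$
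In particular, the trivector $Lz\wedge z$ is annihilated by wedging with $z$ or with any $w\in\mathcal Z_U$.

Suppose that this trivector is not identically zero. The annihilator of a nonzero trivector has dimension at most three. So $\dim\mathcal Z_U=3$, and a generic $z\in\mathcal Z_V$ lies in $\mathcal Z_U$. Thus $\mathcal Z_V=\mathcal Z_U$. Now $Lz\wedge z=L'z\wedge z$ is a nonzero quadratic form with values in the line $\Lambda^3\mathcal Z_U$. It vanishes at all profiles in $U\cup V$, contrary to Lemma 4(b).

Hence $Lz\wedge z=0$ identically. Polarization gives $(x_k-x_l)\wedge z_k\wedge z_l=0$, so the affine lines $x_k+\mathbb Cz_k$, $k\in V$, meet pairwise. Choose among them lines whose directions form a basis of $\mathcal Z_V$. There are at least three, and no three are coplanar, so they have a common point $c$. Then $Lz=c\wedge z$ on $\mathcal Z_V$, and (5) gives $L'w=-c\wedge w$. This is (4). ∎

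**Theorem 2.** *There is a unique instance with singular Hessian in which $A$ is injective and $\dim\ker B=2$. For every $m\ge8$ there is one with $m\times m$ matrices, $r=m+2$, and $A,B$ of rank $m$.*

*Proof.* Let $A=I_5$, let $b_j=z_j=e_j\in\mathbb C^3$ for $j\le3$, and put
$$b_4=z_4=(1,1,1),\qquad b_5=(1,2,3),\qquad z_5=(2,3,4).$$
The matrix $M=\sum c_jb_jz_j^{\mathsf T}$ satisfies
$$M_{12}M_{23}M_{31}-M_{21}M_{32}M_{13}=2c_4c_5^2 .$$
If $M$ has rank at most one, then $c_4c_5=0$. If one of $c_4,c_5$ is nonzero, all off-diagonal entries are nonzero and determine the diagonal, so $c_1=c_2=c_3=0$. Otherwise $M$ is diagonal. Thus $(b_j\otimes z_j)$ is rigid. The family $(a_j\otimes z_j)$ is rigid because $A$ is injective and no two profiles are collinear. Lemma 3 with $J=K=\emptyset$ gives uniqueness.

With $y=\frac12(-1,5,7)$, the matrices $b_5z_5^{\mathsf T}$ and $M'=(y+b_5)z_4^{\mathsf T}+b_4y^{\mathsf T}$ agree off the diagonal. So $M'=\sum_{j\ne4}c_jb_jz_j^{\mathsf T}$ with $c_5=1$. The tangent vectors $\dot t_j=c_j\,a_4\otimes b_j\otimes z_j$ for $j\ne4$ and $\dot t_4=-a_4\otimes M'$ sum to zero, and $\dot t_5\neq0$. Hence the Hessian is singular.

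For the square case, take the direct sum, in all three factors, of this instance, of its copy with $A$ and $B$ interchanged, and of $m-8$ single terms. Put the interchanged copy into $J$ and the rest into $I$. Direct sums of rigid families are rigid, and condition (iii) holds because $I$ and $J$ use disjoint slices. So Lemma 3 applies. ∎

## 4 Unique solutions of nearly maximal order

We first build a highly degenerate system of matrix equations and then realize it as an NsJD instance. A *linear system* consists of square matrix unknowns of a common size and equations of the forms
$$\textstyle\sum_k\gamma_kW_k=0,\qquad W'=MW,\qquad W'=WM,$$
with constant scalars $\gamma_k$ and constant matrices $M$. Its *length* is the number of unknowns plus the number of equations.

**Lemma 5.** *Let $d\ge3$ be odd, $D=3d$ and $N=2^{d(d+1)/2}$. There are real diagonal $D\times D$ matrices $\Gamma_1,\Gamma_2$, where $\Gamma_1$ has distinct diagonal entries, and a real linear system of length $O(\log d)$ in $D\times D$ unknowns including $H_1,H_2$, with the following properties.*

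*(a) The only solution for which $\Gamma_1+H_1$ and $\Gamma_2+H_2$ commute is zero.*

*(b) There is an analytic curve of solutions, with value zero and nonzero derivative at $\varepsilon=0$, along which the two matrices commute after a change of $H_2$ by $O(|\varepsilon|^N)$.*

*Proof.* We may use $d\times d$ unknowns, since they can be confined to a block of a $D\times D$ unknown by two equations. Index their rows and columns by $\mathbb Z_d=\{0,\dots,d-1\}$.

*Rearranging entries.* Multiplying one index by a unit of $\mathbb Z_d$ is a row or column permutation. The shear that moves entry $(i,j)$ to $(i+\gamma j,j)$ is the composition, over the binary digits $k$ of $j$, of the maps
$$W\mapsto W(I-\Pi_k)+S^{\gamma2^k}W\Pi_k .$$
Here $S$ is the cyclic shift, and $\Pi_k$ selects the columns whose $k$-th digit is one. So a shear in either index costs length $O(\log d)$. The bijections
$$(a,b)\mapsto(b-a,b),\qquad(a,b)\mapsto(b,b+a),\qquad(a,b)\mapsto(b-a,b+a)$$
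and their inverses are products of boundedly many such operations.

*The system.* Put $\ell=(d+1)/2$ and $\kappa=\ell d$. Let $\xi$ be an unknown whose rows $a\ge\ell$ are required to vanish. List its other entries row by row as $x_1,\dots,x_\kappa$, and set $x_{\kappa+1}=0$. Define $X$ and $Y$ by
$$X_{b-a,\,b}=Y_{b,\,b+a}=\xi_{a,b}.$$
Let $R$ be a further unknown. For each position $(a,b)$ with $a<\ell$, say $\xi_{a,b}=x_s$, require
$$R_{b-a,\,b+a}=x_{s+1}. \tag{6}$$
The shift $x_s\mapsto x_{s+1}$ has the form $\xi\mapsto\xi M_1+M_2\xi M_3$. So all these conditions together have length $O(\log d)$.

Choose $\Gamma_1=\operatorname{diag}(\Lambda_1,\Lambda_2,\Lambda_3)$ with distinct diagonal entries and $\Gamma_2=\operatorname{diag}(0,I,0)$, and require
$$H_1=\begin{bmatrix}0&X\Lambda_2-\Lambda_1X&0\\0&0&\Lambda_2Y-Y\Lambda_3\\0&0&0\end{bmatrix},\qquad H_2=\begin{bmatrix}0&X&R\\0&0&Y\\0&0&0\end{bmatrix}.$$
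All unknowns are linear functions of $\xi$ and $R$. The commutator of $\Gamma_1+H_1$ and $\Gamma_2+H_2$ vanishes outside its upper right block, which is $\Lambda_1(R-XY)-(R-XY)\Lambda_3$. So the matrices commute if and only if $R=XY$.

*The quadratic equations.* We have
$$(XY)_{b-a,\,b+a}=\sum_{k\in\mathbb Z_d}\xi_{a+k,\,b+k}\,\xi_{a-k,\,b+k}.$$
In a nonzero summand, the two row indices lie in $[0,\ell-1]$ and add up to $2a$ modulo $d$. As $2\ell-2<d$, they add up to $2a$ as integers. For $k\ne0$, one of them therefore exceeds $a$. Thus $R=XY$ and (6) give
$$x_{s+1}=x_s^2+g_s(x),\qquad s=1,\dots,\kappa, \tag{7}$$
where $g_s$ is a sum of products $x_ix_j$ with $\max(i,j)>s$. Downward induction from $s=\kappa$ yields $x=0$. Then $R=XY=0$, which proves (a).

For (b), put $x_1=\varepsilon$ and solve the first $\kappa-1$ equations (7) for $x_2,\dots,x_\kappa$ by the implicit function theorem. Let $o_s$ be the least order of vanishing in $\varepsilon$ among $x_s,\dots,x_\kappa$. Then $o_1=1$, and (7) gives $o_{s+1}\ge\min(2o_s,\,1+o_{s+1})$. Hence $o_{s+1}\ge2o_s$, and $x_\kappa^2=O(|\varepsilon|^{N})$. Take $R=XY$, except that the entry in (6) with $s=\kappa$, which would equal $x_\kappa^2$, is set to zero. This is the required curve. ∎

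**Theorem 3.** *For every sufficiently large odd $d$ there is a unique instance with real factors, $n=O(\log d)$ matrices of size $m\times m$, $A$ and $B$ of rank $m$, and $r=O(d\log d)$ sources, $r<2m$, with the following property. There is an analytic curve $t(\varepsilon)$ with $t(0)=t$, $\dot t(0)\ne0$ and*
$$\|\sigma(t(\varepsilon))-T\|=O(|\varepsilon|^N),\qquad N=2^{d(d+1)/2}. \tag{8}$$
*Consequently, for some $c>0$ and all large $r$, the largest order of a unique instance with at most $r$ sources lies between $2^{cr^2/\log^2r}$ and $3^{3r^2}$.*

*Proof.* Take the system of Lemma 5. Let $E_0,E_1,E_2\in\mathbb R^{3D\times D}$ embed the three coordinate blocks of $\mathbb C^{3D}$. Call a matrix *central* if it has the form $E_0ME_0^{\mathsf T}$. We begin with three slices $e_0,e_1,e_2$. A *new slice* means a new basis vector of the third factor.

*Step 1: rectangles.* A *rectangle* is a triple $(P,Q,\zeta)$. Here $P,Q\in\mathbb R^{3D\times D}$ are injective, their images meet $\operatorname{im}E_0$ only in zero, and the *direction* $\zeta$ is a combination of slices other than $e_0$. Each rectangle carries its own $D\times D$ unknown $W$ and contributes $PWQ^{\mathsf T}\otimes\zeta$. Let $\Phi$ be the sum of all contributions.

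Give each unknown of the system a rectangle $(E_1,E_1,\zeta)$, and build up the directions and further rectangles as follows.

- For an equation $\sum\gamma_kW_k=0$, take a new slice $f$ and add $\gamma_kf$ to the direction of $W_k$. This slice is central if and only if the equation holds.
- For an equation $W'=MW$, take new slices $f,f'$. Add $-f$ to the direction of $W$ and $-f'$ to that of $W'$. Introduce the rectangles $(E_2,E_1,-f-f')$, $(E_1+E_2M,E_1,f)$ and $(E_1+E_2,E_1,f')$, with unknowns $U_1,U_2,U_3$. The two slices are central if and only if $U_2=W$, $U_1=MU_2$ and $U_3=U_1=W'$. Equations $W'=WM$ are treated by transposition.
- For $i=1,2$, add $e_i$ to the direction of $H_i$. With $\hat E=E_0+E_1$, introduce $(\hat E,\hat E,e_i)$, $(\hat E,E_1,e_i)$ and $(E_1,\hat E,e_i)$. The slice $e_i$ is central if and only if their unknowns are $H_i,-H_i,-H_i$. It then equals $E_0H_iE_0^{\mathsf T}$.

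Every direction is now nonzero. Finally, replace each rectangle $(P,Q,\zeta)$ by the pair $(P,Q,\zeta+f)$ and $(P,Q,f)$, using a new slice $f$ each time. This slice is central if and only if the two unknowns sum to zero. In that case the pair contributes what the old rectangle did.

We obtain $s=O(\log d)$ rectangles $(P_\alpha,Q_\alpha,\zeta_\alpha)$ with pairwise non-collinear directions. All slices of $\Phi$ are central exactly when the unknowns $W_\alpha$ come from a solution of the linear system. They are then injective linear functions of that solution, and
$$\Phi=E_0H_1E_0^{\mathsf T}\otimes e_1+E_0H_2E_0^{\mathsf T}\otimes e_2. \tag{9}$$
Assume that $d$ is so large that $s<D$.

*Step 2: the instance.* For each rectangle add $D$ new rows, embedded by $F_\alpha$, $D$ new columns, embedded by $G_\alpha$, and a new slice $\eta_\alpha$. Choose real $D\times D$ matrices $\Delta_\alpha,\Delta'_\alpha$ with $2D$ distinct real eigenvalues between them. Define
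$$\begin{aligned}
T_K&=E_0E_0^{\mathsf T}\otimes e_0+E_0\Gamma_1E_0^{\mathsf T}\otimes e_1+E_0\Gamma_2E_0^{\mathsf T}\otimes e_2,\\
T_I&=\textstyle\sum_\alpha\big(F_\alpha Q_\alpha^{\mathsf T}\otimes\eta_\alpha+F_\alpha\Delta_\alpha^{\mathsf T}Q_\alpha^{\mathsf T}\otimes\zeta_\alpha\big),\\
T_J&=\textstyle\sum_\alpha\big(P_\alpha G_\alpha^{\mathsf T}\otimes\eta_\alpha+P_\alpha\Delta'_\alpha G_\alpha^{\mathsf T}\otimes\zeta_\alpha\big),
\end{aligned}$$
and $T=T_I+T_J+T_K$. The tensor $T_K$ is a sum of $D$ terms. Diagonalizing $\Delta_\alpha$ or $\Delta'_\alpha$ writes each bracket as a sum of $D$ terms with profiles $\eta_\alpha+\tau\zeta_\alpha$, where $\tau$ runs over the eigenvalues.

Thus $r=(2s+1)D$, $m=(s+3)D$ and $n=O(s)$. Both mixing matrices have rank $m$, since $E_1$ and $E_2$ occur among the $P_\alpha$ and among the $Q_\alpha$. Condition (i) of Lemma 3 holds with $\mathcal A=\mathcal B=\mathbb C^{3D}$.

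*Step 3: rigidity.* We show that $(b_j\otimes z_j)$ is rigid for generic $\Delta_\alpha$. The argument for $(a_j\otimes z_j)$ and $\Delta'_\alpha$ is symmetric. Put $\tilde Q_\alpha=[Q_\alpha,G_\alpha]$ and $\tilde\Delta_\alpha=\operatorname{diag}(\Delta_\alpha,\Delta_\alpha'^{\mathsf T})$. A linear combination of the $b_j\otimes z_j$ has the form
$$E_0c_0\otimes e_0+\sum_{i=1}^2E_0\Gamma_ic_0\otimes e_i+\sum_\alpha\big(\tilde Q_\alpha c_\alpha\otimes\eta_\alpha+\tilde Q_\alpha\tilde\Delta_\alpha c_\alpha\otimes\zeta_\alpha\big).$$
It is a multiple of a single member exactly when just one of the vectors $c_0,c_\alpha$ is nonzero and is an eigenvector of $\Gamma_1$ or $\tilde\Delta_\alpha$, respectively.

Suppose that the combination is nontrivial and of rank at most one. Its columns $e_0$ and $\eta_\alpha$ show that $E_0c_0$ and all $\tilde Q_\alpha c_\alpha$ are multiples of one vector $b\neq0$. If $c_0\ne0$, then all $c_\alpha$ vanish, because $\operatorname{im}\tilde Q_\alpha\cap\operatorname{im}E_0=0$, and $c_0$ is an eigenvector of $\Gamma_1$. If exactly one $c_\alpha$ is nonzero, it is an eigenvector of $\tilde\Delta_\alpha$.

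It remains to exclude that $\mathcal S=\{\alpha:c_\alpha\ne0\}$ has two or more elements. In that case $b\in\mathbb C^{3D}$, so no $c_\alpha$ has a component along $G_\alpha$. We obtain
$$Q_\alpha c_\alpha=\lambda_\alpha b\ne0\quad(\alpha\in\mathcal S),\qquad\sum_{\alpha\in\mathcal S}Q_\alpha\Delta_\alpha c_\alpha\otimes\zeta_\alpha\in b\otimes\mathbb C^n. \tag{10}$$
The projective classes of $b$ and $(\lambda_\alpha)$ range over a variety of dimension at most $D+|\mathcal S|-2$. Fix them. Each $Q_\alpha\Delta_\alpha c_\alpha$ ranges, modulo $b$, over a space of dimension $D-1$, and any two directions are independent. So (10) imposes at least $2(D-1)$ independent linear conditions on the tuple $(\Delta_\alpha)$.

The tuples admitting a solution of (10) therefore lie in an algebraic set of codimension at least $D-|\mathcal S|>0$. Real matrices with distinct real eigenvalues are Zariski dense, so we can avoid these finitely many sets. This proves condition (ii).

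*Step 4: uniqueness.* The tensor $T_K$ is unique, since $\Gamma_1$ has simple eigenvalues, cf. [1, Lemma 1]. Collect the vectors $y_j$ and $x_j$ into matrices $Y_\alpha\in\mathbb C^{3D\times D}$ and $X_\alpha\in\mathbb C^{D\times3D}$, after undoing the diagonalizations of Step 2. The tensor (2) becomes
$$T_K+\sum_\alpha\Big((Y_\alpha Q_\alpha^{\mathsf T}+P_\alpha X_\alpha)\otimes\eta_\alpha+(Y_\alpha\Delta_\alpha^{\mathsf T}Q_\alpha^{\mathsf T}+P_\alpha\Delta'_\alpha X_\alpha)\otimes\zeta_\alpha\Big). \tag{11}$$
Suppose that it has rank at most $D$. Its slice $e_0$ is $E_0E_0^{\mathsf T}$, of rank $D$. So both mixing matrices of a $D$-term decomposition have image $\operatorname{im}E_0$. Hence all slices are central, and their central blocks commute.

The slice $\eta_\alpha$ vanishes when rows are taken modulo $\operatorname{im}P_\alpha$ and columns modulo $\operatorname{im}Q_\alpha$. Both quotient maps are injective on $\operatorname{im}E_0$, so this central slice is zero. It follows that
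$$Y_\alpha=P_\alpha\Sigma_\alpha,\qquad X_\alpha=-\Sigma_\alpha Q_\alpha^{\mathsf T} \tag{12}$$
for some $\Sigma_\alpha$. Then (11) equals $T_K+\Phi$, with
$$W_\alpha=\Sigma_\alpha\Delta_\alpha^{\mathsf T}-\Delta'_\alpha\Sigma_\alpha. \tag{13}$$
By Step 1, the $W_\alpha$ come from a solution of the linear system. By (9), $\Gamma_1+H_1$ and $\Gamma_2+H_2$ commute. Lemma 5(a) gives $W_\alpha=0$. The Sylvester map (13) is invertible because the two spectra are disjoint, so $\Sigma_\alpha$, $X_\alpha$ and $Y_\alpha$ vanish. This is condition (iii), and $T$ is unique.

*Step 5: the curve.* Take the curve of Lemma 5(b), and define $y_j(\varepsilon)$ and $x_j(\varepsilon)$ through (13) and (12). Then
$$T=\sum_{j\in I}(a_j-y_j)\otimes b_j\otimes z_j+\sum_{j\in J}a_j\otimes(b_j-x_j)\otimes z_j+(T_K+\Phi).$$
After a change of $H_2$ by $O(|\varepsilon|^N)$, the last summand consists of the identity and two commuting matrices. The first of these has simple eigenvalues. So the changed summand is a sum of $D$ terms that depend analytically on $\varepsilon$ and equal those of $T_K$ at $\varepsilon=0$. This defines $t(\varepsilon)$ and proves (8). Some $W_\alpha$ has nonzero derivative at $0$, hence so has some $y_j$, and $\dot t(0)\ne0$.

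It follows that $\nu\ge N$. Choosing $d$ of order $r/\log r$ gives the stated lower bound, and Lemma 2 gives the upper bound. ∎

The logarithms come from the shears in Lemma 5. We do not know whether they can be removed.

## 5 Block-Jacobi methods with extra sources

In the setting of Theorem 1, the Hessian hypothesis of the convergence theorem in [1, Theorem 1] again follows from uniqueness alone. Any splitting of the tangent space that is orthogonal for the Hessian then gives local quadratic convergence, though we do not claim that the two-dimensional blocks of [1] remain orthogonal.

For the instances of Theorems 2 and 3 the situation is different. Those of Theorem 2 admit a curve as in (8) with $N=2$, namely any analytic curve tangent to the kernel of the Hessian.

**Corollary 1.** *Take an instance of Theorem 2 with $N=2$, or of Theorem 3 with $N=2^{d(d+1)/2}$.*

*(a) There is $c>0$ such that, for all small $\delta>0$, some perturbation of $T$ of norm at most $\delta$ is fitted exactly by $r$ terms at distance at least $c\,\delta^{1/N}$ from every ordering of $t$.*

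*(b) Consider an iteration that does not increase $h$ and whose steps have length at most $C\sqrt h$. There is $c'>0$, depending on the instance and on $C$, such that for all small $\varepsilon>0$ the iteration started at $t(\varepsilon)$ needs at least $c'\varepsilon^{1-N}$ steps to halve its distance to $t$.*

*Proof.* The distance from $t(\varepsilon)$ to $t$ is of exact order $\varepsilon$, and the other orderings of $t$ stay a fixed distance away. For (a), use the tensor $\sigma(t(\varepsilon))$ with $\varepsilon$ a small multiple of $\delta^{1/N}$. For (b), monotonicity and (8) bound every step by $O(\varepsilon^N)$, while a distance of order $\varepsilon$ has to be covered. ∎

Near $t$, part (b) covers gradient descent with a small fixed step size. It also covers every block-Jacobi method with Newton steps whose individual block Hessians are positive definite at $t$, because such a step decreases $h$ and has length $O(\|\nabla h\|)=O(\sqrt h)$. For these methods, no choice of blocks or pivot order restores even a locally uniform linear rate.

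## References

1. Shen, H., Kleinsteuber, M.: A block-Jacobi algorithm for non-symmetric joint diagonalization of matrices. In: Proceedings of LVA/ICA (2015)
2. Kruskal, J.B.: Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. Linear Algebra and its Applications **18** (1977) 95–138
3. Domanov, I., De Lathauwer, L.: On the uniqueness of the canonical polyadic decomposition of third-order tensors, Part I. SIAM Journal on Matrix Analysis and Applications **34**(3) (2013) 855–875
4. Koiran, P.: An efficient uniqueness theorem for overcomplete tensor decomposition. arXiv:2404.07801 (2024)
5. Bhaskara, A., Charikar, M., Vijayaraghavan, A.: Uniqueness of tensor decompositions with applications to polynomial identifiability. In: Proceedings of COLT (2014)
6. Vannieuwenhoven, N.: A condition number for the tensor rank decomposition. arXiv:1604.00052 (2016)
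7. Breiding, P., Vannieuwenhoven, N.: The condition number of join decompositions. SIAM Journal on Matrix Analysis and Applications **39**(1) (2018) 287–309
8. Ballico, E., Bernardi, A., Santarsiero, P.: Terracini locus for three points on a Segre variety. arXiv preprint (2020)
9. ten Berge, J.M.F.: Partial uniqueness in CANDECOMP/PARAFAC. Journal of Chemometrics **18** (2004) 12–16
10. Håstad, J.: Tensor rank is NP-complete. Journal of Algorithms **11**(4) (1990) 644–654
11. Shitov, Y.: How hard is the tensor rank? arXiv:1611.01559 (2016)
12. Schaefer, M., Štefankovič, D.: The complexity of tensor rank. Theory of Computing Systems **62** (2018) 1161–1174
13. Kollár, J.: An effective Łojasiewicz inequality for real polynomials. Periodica Mathematica Hungarica **38** (1999) 213–221
14. Strassen, V.: Relative bilinear complexity and matrix multiplication. Journal für die reine und angewandte Mathematik **375/376** (1987) 406–443
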